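# Second-Order PAC-Bayes Bounds: A Proof from the Ordinary Jensen Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model class is misspecified, an average of models can predict better than any one of them. Masegosa's second-order PAC-Bayes bound measures this gain by a variance term. Its proof first obtains that term from a second-order Jensen inequality, and then introduces a loss on pairs of models in order to estimate it. We show that the first stage can be removed. The pairwise loss is convex in one argument, affine in the other, and equal to the log-loss on the diagonal, so the ordinary Jensen inequality suffices. The full theorem, with its original constants, follows from two displayed chains of inequalities. The same observation gives a strictly tighter oracle bound.

## 1 Introduction

A predictive model rarely contains the distribution that generated the data. In that situation, the quantity to control is the loss of the averaged prediction. Classical PAC-Bayes bounds [2] control the average loss of the individual models, which can be much larger.

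The main theorem of Masegosa [1, Theorem 3] narrows this gap by subtracting a variance term. Its proof has three stages:

1. A Taylor expansion of the logarithm, with an estimate of the mean-value remainder, gives an oracle bound.
2. A lemma rewrites that bound as the expectation of a *tandem loss*, a function of two independently drawn models.
3. A general PAC-Bayes theorem, based on the Donsker–Varadhan inequality, is applied on the product space, and the divergence between the product measures is computed.

**Contributions:** We prove this theorem using only the inequalities of Jensen and Markov. The simplification comes from the convexity of the tandem loss in each argument, a property that [1] does not use. It eliminates the first stage: there is no expansion, remainder or intermediate point, and one line gives both the oracle bound and its tandem form. A second line carries out the usual change of measure directly, so no PAC-Bayes theorem is quoted. Section 4 contains the complete proof. Section 5, which that proof does not need, applies the observation to other losses.

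## 2 Relevant prior work

The theorem and its tandem loss are due to Masegosa [1]. Ortega, Cabañas and Masegosa [11] extend the result to other losses, and Futami et al. [12] prove a variant with a variance of log-likelihoods. Both works keep the original plan for the log-loss, in which a second-order Jensen inequality precedes the passage to independent copies.

The scalar inequality behind the oracle bound appears in Becker [6] and Liao and Berg [7]. Deriving such inequalities by subtracting a quadratic from a strongly convex function is classical; see [8, 9] and the treatment of Hölder's defect formula in [10, Chapter 6]. Our convexity check is an instance of that idea. What we add is that the tandem loss, which the theorem needs anyway, is already the required convex function. We have not seen this used before.

Losses on pairs of predictors come from the study of majority votes [14, 15]. The ordinary Jensen inequality is the standard way to pass from randomized to averaged predictors [5, Section 2.2], and Morningstar, Alemi and Dillon [13] apply it to a multisample log-loss. These arguments lead to different bounds from the one considered here.

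Our probabilistic step is the standard combination of Markov's inequality and a change of measure [3, 4], written out for two draws. We claim no novelty for it.

## 3 Background

We use the setting of [1]. The sample $D=(x_1,\dots,x_n)$ is i.i.d. from an unknown distribution $\nu$. The model is a jointly measurable family of densities $p(x|\theta)$, $\theta\in\Theta$.

**Assumption 1.** The densities are uniformly bounded: $p(x|\theta)\le M<\infty$.

Write $m_x=\sup_\theta p(x|\theta)$. As is implicit in [1], $m_x$ is positive and measurable, so that the variance term below is defined. It does not matter for the proof whether the model is misspecified.

The expected and empirical log-losses are

$$
L(\theta)=\mathbb E_{\nu}[-\ln p(x|\theta)],\qquad 
\hat L(\theta,D)=-\frac1n\sum_{i=1}^n\ln p(x_i|\theta).
$$

For a distribution $\rho$ on $\Theta$, the cross-entropy and the variance term are

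$$
CE(\rho)=\mathbb E_\nu\big[-\ln \mathbb E_\rho[p(x|\theta)]\big],\qquad
\mathbb V(\rho)=\mathbb E_\nu\left[\frac{\operatorname{Var}_\rho\, p(x|\theta)}{2m_x^2}\right].
$$

Replacing $\mathbb E_\nu$ by the sample average defines $\hat{\mathbb V}(\rho,D)$. Also, $KL(\rho,\pi)=\mathbb E_\rho[\ln (d\rho/d\pi)]$ if $\rho\ll\pi$, and $KL(\rho,\pi)=+\infty$ otherwise.

### 3.1 The tandem loss

For $a,b\in[0,m_x]$, let

$$
\ell_x(a,b)=-\ln a-\frac{a(a-b)}{2m_x^2}.
$$

The tandem loss of [1] is $L(\theta,\theta')=\mathbb E_\nu[\ell_x(p(x|\theta),p(x|\theta'))]$. Its sample version is $\hat L(\theta,\theta',D)$, and we write

$$
\Delta=L(\theta,\theta')-\hat L(\theta,\theta',D).
$$

For a prior $\pi$ and $c>0$, the constant in the theorem is, as in [1, Appendix A.7],

$$
\psi'_{\pi,\nu}(c,n)=\ln \mathbb E_{\pi\otimes\pi}\,\mathbb E_{D\sim\nu^n}\big[e^{2cn\Delta}\big].
$$

Losses may equal $+\infty$. All are at least $-\ln M-\tfrac12$, so Tonelli's theorem justifies exchanging their expectations. If both terms of $\Delta$ are infinite, we set $\Delta=-\infty$. This choice gives the smallest $\psi'$, and hence the strongest statement. An upper bound containing a term $+\infty$ is read as $+\infty$.

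## 4 Second-order PAC-Bayes bounds

We begin with the oracle bound [1, Theorem 2], together with its tandem form.

**Theorem 1 (Second-order oracle bound).** *For every distribution $\rho$ on $\Theta$,*

$$
CE(\rho)\le \mathbb E_{\rho\otimes\rho}[L(\theta,\theta')]=\mathbb E_\rho[L(\theta)]-\mathbb V(\rho).
$$

*Proof.* Fix $x$. The function $\ell_x(a,b)$ is affine in $b$. It is convex in $a$, because $\partial_a^2\ell_x=a^{-2}-m_x^{-2}\ge0$ on $(0,m_x]$ and $\ell_x(0,b)=+\infty$.

Draw $\theta,\theta'$ independently from $\rho$. Let $A=p(x|\theta)$ and $B=p(x|\theta')$, with common mean $\mu$. Jensen's inequality gives

$$
-\ln\mu=\ell_x(\mu,\mu)\;\le\;\mathbb E[\ell_x(A,\mu)]=\mathbb E[\ell_x(A,B)]=\mathbb E[-\ln A]-\frac{\operatorname{Var}A}{2m_x^2}. \tag{1}
$$

Average over $x\sim\nu$. ∎

We can now prove the main theorem of [1].

**Theorem 2 (Second-order PAC-Bayes bound).** *Fix $c>0$, $\xi\in(0,1)$ and a prior $\pi$ that does not depend on $D$. With probability at least $1-\xi$ over $D\sim\nu^n$, every distribution $\rho$ on $\Theta$ satisfies*

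$$
\begin{aligned}
CE(\rho)&\le \mathbb E_\rho[L(\theta)]-\mathbb V(\rho)\\
&\le \mathbb E_\rho[\hat L(\theta,D)]-\hat{\mathbb V}(\rho,D)+\frac{KL(\rho,\pi)+\frac12\ln\frac1\xi+\frac12\psi'_{\pi,\nu}(c,n)}{cn}.
\end{aligned}
$$

*Proof.* The first inequality is Theorem 1. For the second, we may assume that $\psi'=\psi'_{\pi,\nu}(c,n)<\infty$. The nonnegative variable $Z(D)=\mathbb E_{\pi\otimes\pi}[e^{2cn\Delta}]$ has mean $e^{\psi'}$. By Markov's inequality, $Z(D)\le e^{\psi'}/\xi$ with probability at least $1-\xi$. This event does not involve $\rho$.

Fix $D$ in this event. Take any $\rho$ for which $KL(\rho,\pi)$ and $\mathbb E_\rho[\hat L(\theta,D)]$ are finite, since otherwise there is nothing to prove. Put

$$
r=\frac{d\rho}{d\pi},\qquad Y=2cn\Delta-\ln r(\theta)-\ln r(\theta').
$$

With expectations under $\rho\otimes\rho$, Jensen's inequality gives

$$
e^{\mathbb E[Y]}\;\le\;\mathbb E[e^Y]=\iint_{r(\theta)r(\theta')>0}e^{2cn\Delta}\,d\pi\,d\pi\;\le\; Z(D)\;\le\;\frac{e^{\psi'}}{\xi}. \tag{2}
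$$

Here $Y$ is integrable. Its positive part is at most $e^Y$. Its negative part is integrable because $L(\theta,\theta')$ is bounded below, while $\hat L(\theta,\theta',D)$ and $\ln r$ are integrable.

Averaging the last equality of (1) over $\nu$, and then over the sample, gives

$$
\mathbb E[Y]=2cn\Big(\mathbb E_\rho[L(\theta)]-\mathbb V(\rho)-\mathbb E_\rho[\hat L(\theta,D)]+\hat{\mathbb V}(\rho,D)\Big)-2KL(\rho,\pi).
$$

Take logarithms in (2) and divide by $2cn$. ∎

The ensemble bound [1, Theorem 4] is the special case in which $\pi$ is discrete and $\rho$ is an average of point masses.

## 5 Other tandem losses

The inequality in (1) needs only convexity in each argument, together with a diagonal that dominates the loss of interest. It therefore covers the other two oracle bounds collected in [11], which are obtained there by separate arguments.

- **Squared loss** [16]. Let $A$ be the prediction of a random regressor, and take $\ell(a,b)=(y-a)(y-b)$. The diagonal is the squared loss, and $\mathbb E[\ell(A,B)]=\mathbb E[(y-A)^2]-\operatorname{Var}A$.
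- **Majority vote** [15]. Let $A$ be the indicator that a random classifier errs, and take $\ell(a,b)=4ab$. The vote can err only if $\mu\ge\frac12$, in which case $\ell(\mu,\mu)\ge1$. Here $\mathbb E[\ell(A,B)]=4(\mathbb E[A]-\operatorname{Var}A)$.

For the log-loss, the same criterion suggests a better tandem loss. For $0<t\le1$, define

$$
g(t)=\sum_{k\ge0}\frac{(1-t)^k}{k+1},\qquad\text{so that}\qquad -\ln t=(1-t)\,g(t).
$$

**Theorem 3 (A tighter oracle bound).** *Suppose that $\mathbb E_\rho[L(\theta)]<\infty$. Let $U=p(x|\theta)/m_x$ and $\mathbb W(\rho)=\mathbb E_\nu[-\operatorname{Cov}_\rho(U,g(U))]$. Then*

$$
CE(\rho)\le\mathbb E_\rho[L(\theta)]-\mathbb W(\rho).
$$

*Moreover, $\mathbb W(\rho)\ge\mathbb V(\rho)$, with strict inequality whenever $\mathbb V(\rho)>0$.*

*Proof sketch.* Repeat (1) with $\ell(a,b)=(1-b)g(a)$. The term $k=1$ of the series contributes $\mathbb V(\rho)$, and each later term adds a nonnegative amount. The details are in Appendix A. ∎

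## 6 Discussion

In [1], the tandem loss serves to make a variance linear in a product measure. Its convexity also explains why that variance may be subtracted. The coefficient $1/(2m_x^2)$ is the largest $\kappa$ for which $-\ln a-\kappa a(a-b)$ is convex in $a$ on $(0,m_x]$.

Theorem 2 keeps the limitation of the original, namely that $\psi'$ depends on the unknown $\nu$. Theorem 3 compares oracle bounds only. It does not address the question in [1, Appendix C.1] of a PAC-Bayes bound for the different term $\mathbb V_T$ defined there.

## A Proof of Theorem 3

For $\nu$-almost every $x$ we have $\mathbb E_\rho[-\ln U]<\infty$. Fix such an $x$. Then $U\in(0,1]$ almost surely. The series shows that $g$ is convex and that $1\le g(t)\le1-\ln t$, so $g(U)$ is integrable.

Put $\bar u=\mathbb E_\rho[U]$ and $w(x)=-\operatorname{Cov}_\rho(U,g(U))$. Jensen's inequality gives

$$
-\ln\bar u=(1-\bar u)\,g(\bar u)\le(1-\bar u)\,\mathbb E_\rho[g(U)]=\mathbb E_\rho[-\ln U]-w(x).
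$$

Subtracting $\ln m_x$ from both sides and rearranging,

$$
-\ln\mathbb E_\rho[p(x|\theta)]+w(x)\le\mathbb E_\rho[-\ln p(x|\theta)]. \tag{A.1}
$$

Next, the function

$$
h(t)=g(t)+\frac t2=\frac32+\sum_{k\ge2}\frac{(1-t)^k}{k+1}
$$

is strictly decreasing on $(0,1]$. If $U'$ is an independent copy of $U$, then

$$
w(x)-\tfrac12\operatorname{Var}_\rho U=-\tfrac12\,\mathbb E\big[(U-U')(h(U)-h(U'))\big]\ge0, \tag{A.2}
$$

with strict inequality when $\operatorname{Var}_\rho U>0$.

Both terms on the left of (A.1) are bounded below uniformly in $x$, and the right side is $\nu$-integrable. Hence both terms are $\nu$-integrable. Since $\mathbb V(\rho)=\frac12\mathbb E_\nu[\operatorname{Var}_\rho U]$, averaging (A.1) and (A.2) over $\nu$ proves the two claims. ∎
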